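\documentclass[a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[margin=2.7cm]{geometry}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ball}{\mathtt{Ball}}
\begin{document}

\title{An Approximation Scheme for High Dimensional Wasserstein Alignment of Manifold Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Wasserstein alignment asks for the rigid transformation that brings two $n$-point patterns in $\mathbb{R}^d$ closest to each other. Known algorithms with a guaranteed approximation ratio have $d$ in the exponent. Ding, Liu and Ye proposed to exploit a low intrinsic dimension instead, and obtained a compression with additive error. We give a deterministic $(1+\epsilon)$-approximation algorithm, with no additive error, whose complexity depends on the data. Suppose one pattern is a well-spread sample of a closed connected $\rho$-dimensional manifold of bounded volume and inverse reach, and the other is arbitrary. Then, for every $d$, the algorithm needs $\tilde O(n^{(\rho+1)/2})$ flow and Procrustes computations. If the manifold cannot slide along itself, logarithmically many suffice, and the running time is almost linear in $n$. For arbitrary patterns in fixed dimension the time is $\tilde O(n^{d/2+1+o(1)})$. We also show that constant factor approximation becomes NP-hard if the manifold assumption is weakened to bounded doubling dimension, or if the objective is replaced by the fractional Wasserstein distance.
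\end{abstract}

\section{Introduction}

Two weighted point sets often describe the same object in unrelated coordinate systems. The Wasserstein alignment problem, also called Wasserstein Procrustes, is to move one of them rigidly so that their Wasserstein distance is as small as possible. It comes from low dimensional shape matching~\cite{CG}, but in many current uses the dimension $d$ is large.
\begin{itemize}
\item Word embeddings of two languages are aligned in order to translate without a dictionary~\cite{GJB}.
\item Deformable surfaces are compared by aligning their spectral embeddings~\cite{Maron}. Each pattern is then a two-dimensional surface in a high dimensional space.
\end{itemize}
The transformation and the matching must be chosen together, and the known approximation algorithms need $n^{\Omega(d)}$ time to do so. Ding, Liu and Ye~\cite{DLY} asked whether a reasonable assumption on the data can avoid this cost. Motivated by data on low dimensional manifolds, they showed that patterns of doubling dimension $\rho$ and diameter $\Delta$ can be compressed to $(2/\epsilon)^\rho$ points with additive error $O(\epsilon\Delta^2)$. The compressed instance still has to be solved. Moreover, the additive error dominates precisely when the patterns are similar, which is the case of interest. This leaves the following question.

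\vspace{0.05in}
{\em Can the intrinsic dimension replace the ambient dimension in the exponent, with a purely multiplicative error?}
\vspace{0.05in}

We show that \textbf{the answer is yes for manifolds and no for doubling dimension}. Our algorithm returns a $(1+\epsilon)$-approximation on every input with equal total weights. It works in {\em rounds}, each consisting of one flow computation and one orthogonal Procrustes step. The number of rounds depends on the geometry of just one pattern, $A$.
\begin{itemize}
\item If $A$ is a sample of a closed connected $\rho$-dimensional manifold, then $\tilde O(n^{(\rho+1)/2})$ rounds suffice, whatever $d$ is. To our knowledge this is the first polynomial time approximation scheme for manifold data in unbounded dimension.
\item If in addition the manifold has no continuous symmetry, in a quantitative sense, then logarithmically many rounds suffice. The total time is $\tilde O(n^{1+o(1)}+nd^2+d^3)$.
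\item For arbitrary patterns in fixed dimension $d$, $\tilde O(n^{d/2})$ rounds suffice.
\item For patterns of constant doubling dimension, the problem is as hard to approximate as the nearest codeword problem. For the fractional Wasserstein distance of~\cite{DLY}, every finite ratio is NP-hard even on a smooth closed curve.
\end{itemize}

\textbf{Note:} The hidden constants do not depend on $n$ or $d$, but they are at least exponential in $1/\epsilon$ and in the sampling parameters of the manifold. Our results concern complexity, and we report no experiments.

Section~\ref{sec-pre} fixes the definitions, Section~\ref{sec-prior} reviews earlier work, and Section~\ref{sec-over} explains the main idea. Section~\ref{sec-alg} proves the approximation guarantee and Section~\ref{sec-time} the time bounds (Theorem~\ref{the-time}). The hardness results are in Section~\ref{sec-hard}.

\subsection{Preliminaries}
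\label{sec-pre}

The patterns $A,B\subset\mathbb{R}^d$ have at most $n$ points each, with positive integer weights of the same total $W$. We assume $|A|\ge2$. The diameter of $A$ is $\Delta$, and its smallest pairwise distance is $\Delta/\Phi$. We write $a$ and $b$ for random points of $A$ and $B$, drawn in proportion to the weights. A {\em flow} is a joint distribution of $(a,b)$. It is {\em integral} if its probabilities are multiples of $1/W$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_2=(\mathbb{E}\|X\|^2)^{1/2}$ for a random vector $X$.

\begin{definition}[\textbf{Wasserstein Alignment}]
Let $\mathcal{W}_2(A,B)$ be the minimum of $\|a-b\|_2$ over all flows. Let $\OPT$ be the minimum of $\mathcal{W}_2(\mathcal{T}(A),B)$ over all rigid transformations $\mathcal{T}$, reflections included. We call $\mathcal{T}$ a $c$-approximation if $\mathcal{W}_2^2(\mathcal{T}(A),B)\le c\cdot\OPT^2$.
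\end{definition}

An optimal translation makes the two means coincide. So, except in Section~\ref{sec-hard}, both means are $0$ and we optimize over the orthogonal group $\mathbb{O}_d$. For $R,S\in\mathbb{O}_d$ put
\[
F(R)=\mathcal{W}_2(RA,B),\qquad D(R,S)=\|Ra-Sa\|_2 .
\]
The pseudo-metric $D$ is invariant under left multiplication and is at most $2\Delta$.

Throughout, $\epsilon\in(0,1]$ and $\eta=\epsilon/5000$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb{E}\,aa^T$, padded with zeros, and fix an orthonormal eigenbasis. A {\em chord} is a difference of two points of $A$.

\begin{definition}[\textbf{Admissible Pair}]
Let $1\le m\le k$ with $\sigma_k>0$. Let $P$ project onto the first $m$ eigenvectors, and let $P^\perp=I-P$. The pair $(m,k)$ is admissible if
\[
\textup{(C1)}\ \ \|P^\perp v\|\le\eta\|Pv\|\ \text{ for every chord } v,\qquad\quad \textup{(C2)}\ \ \sigma_{k+1}\le\eta\sigma_m .
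\]
\end{definition}

The pair $m=k=\mathrm{rank}\,\Sigma$ is always admissible. Given the eigenbasis, one scan of the chords finds the smallest admissible pair in $O(n^2d)$ time.

\begin{definition}[\textbf{Approximate Symmetry}]
For $s>0$, a map $Q\in\mathbb{O}_d$ is an $s$-symmetry if $\mathcal{W}_2(QA,A)\le s$. An $s$-family is a set of $s$-symmetries with pairwise $D$-distances larger than $10s$. The maximum size of an $s$-family is $\Sym(s)$.
\end{definition}

If $Q,Q'$ are $s$-symmetries, then $Q^{-1}Q'$ is a $2s$-symmetry, and $e_Q(a)=\dist(Qa,A)$ satisfies $\|e_Q(a)\|_2\le s$. Applying (C1) to the points of $A$ nearest to $Qa$ and $Q'a$ gives, for every point $a\in A$,
\begin{equation}\label{for-lift}
\|Qa-Q'a\|\le 3e_Q(a)+3e_{Q'}(a)+2\|P(Q-Q')a\| .
\end{equation}

Now let $M\subset\mathbb{R}^d$ be a smooth compact connected manifold without boundary, of dimension $\rho\ge1$, with tangent spaces $T_x$. Suppose its {\em reach} is at least $\tau$, that is, every point at distance less than $\tau$ from $M$ has a unique nearest point on $M$. We use two standard facts. The first is equivalent to the bound on the reach~\cite[Theorem 4.18]{Fed}. The second holds because geodesics have curvature at most $1/\tau$~\cite[Proposition 6.1]{NSW}.
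\begin{itemize}
\item[] (M1) $\dist(y-x,T_x)\le\|y-x\|^2/(2\tau)$ for all $x,y\in M$.
\item[] (M2) For $x\in M$ and $u\in T_x$, some $y\in M$ satisfies $\|y-x-u\|\le\|u\|^2/(2\tau)$.
\end{itemize}

\begin{definition}[\textbf{Manifold Sample}]
The pattern $A\subset M$ is an $(r,w)$-sample if $0<r\le10^{-9}\epsilon\tau/\rho$ and $\Pr[a\in\Ball(x,r)]\ge w>0$ for all $x\in M$. It is $\beta$-stiff, for $\beta>0$, if every field of tangent vectors $u(a)\in T_a$ satisfies
\[
\big\|\langle u(a)-u(a'),\,a-a'\rangle\big\|_2\ge\beta\Delta\,\|u(a)\|_2 ,
\]
where $a'$ is an independent copy of $a$.
\end{definition}

\begin{remark}
\textbf{(1)} Draw the points independently from a density that is at least $\alpha/\mathrm{vol}(M)$. For large $n$, the volume bound of~\cite[Lemma 5.3]{NSW} shows that with high probability we may take $w=c_\rho\alpha r^\rho/\mathrm{vol}(M)$, where $c_\rho>0$ depends only on $\rho$. So $w$ depends only on $\epsilon$, $\rho$, $\alpha$ and $\mathrm{vol}(M)/\tau^\rho$. The sample may still span all of $\mathbb{R}^d$. \textbf{(2)} Stiffness says that sliding the points along $M$ changes their pairwise distances to first order. Remark~\ref{rem-stiff} relates it to the symmetries of $M$.
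\end{remark}

We count arithmetic operations and, as in~\cite{DLY}, charge $O(d^3)$ for a $d\times d$ SVD. Outside Section~\ref{sec-hard}, constants may depend on $\epsilon$ and $k$, and on $w$ and $\beta$ where these occur. They never depend on $n$ or $d$. (We will see that $\rho<1/w$.) The notation $\tilde O$ also hides a constant power of $\log(W\Phi)$. Logarithms are binary.

\subsection{Related Works}
\label{sec-prior}

\textbf{Geometric alignment.} The alternating method of Cohen and Guibas~\cite{CG} finds a local optimum. Approximation algorithms for low dimensions were given in~\cite{Cab,KV}. Ding and Xu~\cite{DX} obtained an approximation scheme with running time roughly $(|A||B|)^{d+2}$. It is stated for unsquared distances and allows unequal total weights, which we do not treat. Bhattacharjee {\em et al.}~\cite{BCS} recently solved the unweighted planar problem exactly in $O(n^5)$ operations. The branch-and-bound method of Dym and Kovalsky~\cite{DK} reaches additive error $\delta$ with $O(\log(1/\delta))$ evaluations on a fixed nondegenerate instance. It subdivides the whole rotation group, and its constant depends on the instance. In high dimensions, guarantees are known for exactly congruent patterns under a spectral condition~\cite{DL}, and for planted Gaussian models~\cite{EGMM,NSX}. The closest work is the additive compression of~\cite{DLY}.

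\textbf{Techniques.} Several of our ingredients have precedents. Matching in a few leading coordinates and then refitting in more coordinates is a successful heuristic~\cite{HW,Zoom}. Preserving the chords of a manifold is a standard goal in dimension reduction~\cite{BW,BK}. Stiffness is a variant of the slippage analysis in~\cite{GG}. Lemma~\ref{lem-count} is a discrete nonlinear Loomis--Whitney type inequality~\cite{BCW}; we prove it by the known method of induction on scales~\cite{BBBCF}. The parity gadgets in Section~\ref{sec-hard} are a geometric form of those of Cai, F\"urer and Immerman~\cite{CFI}, which O'Donnell {\em et al.}~\cite{OWWZ} applied to approximate graph isomorphism.

\subsection{Overview of The Search Procedure}
\label{sec-over}

Discarding all but $m$ principal coordinates can cause an error far larger than $\OPT$, so the transformation must be fitted in all $d$ dimensions. The {\em flow}, however, can be found in $m$ dimensions. By (C1), two points of $A$ that are close after projection were close before it, at every scale. It therefore suffices to guess the first $m$ coordinates of the correctly placed pattern $B$. A Procrustes step then recovers the rest. We show that a transformation within distance $\delta$ of an optimal one leaves only constantly many guesses, and one of them halves the error unless $\delta=O(\OPT)$. We repeat this while keeping a list of well-separated candidates of low cost. Any two such candidates differ by an approximate symmetry of $A$, so the running time is governed by $\Sym(s)$.

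Any exact flow algorithm can be used in a round. The following implementation is faster. Put $\Gamma=n^{1+o(1)}+nd^2+d^3$.

\begin{proposition}\label{pro-round}
Let $\Lambda$ be a linear map into the range of $P$, and let $\delta>0$. In $\tilde O(\Gamma)$ time one can compute an integral flow that minimizes $\|Pa-\Lambda b\|_2$ up to additive error $\eta\delta$ whenever the minimum is at most $2\delta$, together with an $R'\in\mathbb{O}_d$ that minimizes $\|R'a-b\|_2$ for this flow.
\end{proposition}
\begin{proof}
The set $PA\cup\Lambda B$ is $m$-dimensional. So it has a well-separated pair decomposition with $O(n)$ pairs, computable in $O(n\log n)$ time, that represents all distances within a factor $1\pm\eta/10$~\cite{CK}. Round the representing distances up to multiples of $\eta\delta/10$, and cap them at the first multiple above $3\sqrt W\delta$. Take an upward and a downward copy of the split tree, with free arcs. Join them by an arc for each ordered pair of the decomposition, costing the squared rounded distance, and by a free arc at each leaf. After scaling, the costs are integers of size $O(W)$, so a minimum cost integral flow takes $\tilde O(n^{1+o(1)})$ time~\cite{flow}. If the true minimum is at most $2\delta$, no capped arc is used and the loss is at most $\eta\delta$. A sweep through each tree, in which each joining arc splits at most one packet, gives a flow from $A$ to $B$ with $O(n)$ nonzero entries. Finally, $R'$ is read off the SVD of $\mathbb{E}\,ba^T$~\cite{Sch}. \qed
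\end{proof}

\section{The Algorithm and Analysis}
\label{sec-alg}

Fix an admissible pair $(m,k)$, and let $\ell=k+\lceil4m/\eta^2\rceil$. Let $U$ project onto the first $\ell$ eigenvectors of $\mathbb{E}\,bb^T$, with $U=I$ if $\ell\ge d$. The matrices $Z$ with $Z=PZU$ form a space of dimension at most $m\ell$, with the Euclidean seminorm $\|Zb\|_2$. Let $\mathcal{N}$ be a grid in this space that approximates every point of the ball of radius $3$ within $\eta$. We may take $|\mathcal{N}|\le N_0=(7\sqrt{m\ell}/\eta)^{m\ell}$, which is a constant.

\textbf{The refinement step.} Given $R\in\mathbb{O}_d$ and a scale $\delta$, run Proposition~\ref{pro-round} with $\Lambda=PR^T+\delta Z$ for each $Z\in\mathcal{N}$. The resulting maps $R'$ are the {\em children} of $R$. Each child comes with a flow and a {\em cost} $c(R')=\|R'a-b\|_2\ge F(R')$.

\begin{lemma}\label{lem-refine}
Suppose $D(R,S)\le\delta$ and $F(S)\le\delta$, and put $\kappa=F(S)+8\eta\delta$. Then $R$ has a child $R'$ at scale $\delta$ such that $D(R',S)\le2\kappa$ and, under the flow of $R'$, $c(R')\le\|Sa-b\|_2\le\kappa$.
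\end{lemma}
\begin{proof}
Let $(a^*,b)$ be an optimal flow for $S$, so that $\|b-Sa^*\|_2=F(S)\le\delta$. Put $Y=P(S-R)^T$. We first show that $\delta\mathcal{N}$ contains a good substitute for $Y$.

Let $\tilde\sigma_i^2$ be the eigenvalues of $\mathbb{E}\,bb^T$. Apply Weyl's inequality for singular values to the weighted data matrices of $b=Sa^*+(b-Sa^*)$. It gives $\tilde\sigma_{k+j}\le\sigma_{k+1}+\delta/\sqrt j$ for all $j\ge1$. With (C2),
\[
\tilde\sigma_{\ell+1}\le\eta\sigma_m+\frac{\eta\delta}{2\sqrt m}.
\]
Also $\|Y\|_F=\|(S-R)P\|_F\le\min\{\delta/\sigma_m,\,2\sqrt m\}$, because $D(R,S)\ge\sigma_m\|(S-R)P\|_F$. Hence
\[
\|Y(I-U)b\|_2\le\|Y\|_F\,\tilde\sigma_{\ell+1}\le2\eta\delta .
\]
The vectors $Ub$ and $(I-U)b$ are uncorrelated, and $(S-R)^TSa^*=R^T(R-S)a^*$. Therefore
\[
\|YUb\|_2\le\|Yb\|_2\le\|(S-R)^TSa^*\|_2+2\|b-Sa^*\|_2\le3\delta .
\]
So some $Z\in\mathcal{N}$ has $\|(\delta Z-YU)b\|_2\le\eta\delta$. The corresponding $\Lambda$ satisfies
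\begin{equation}\label{for-guess}
\|\Lambda b-PS^Tb\|_2\le3\eta\delta .
\end{equation}

Let $(a,b)$ be the flow computed for this $\Lambda$. Make $a$ and $a^*$ conditionally independent given $b$, and define
\[
p=\|P(a-S^Tb)\|_2,\qquad q=\|P^\perp(a-S^Tb)\|_2 .
\]
Define $p^*,q^*$ in the same way from $a^*$, so that $(p^*)^2+(q^*)^2=F(S)^2$. By (\ref{for-guess}), $\|Pa^*-\Lambda b\|_2\le p^*+3\eta\delta\le2\delta$. The computed flow is thus optimal up to $\eta\delta$, and a second use of (\ref{for-guess}) gives $p\le p^*+7\eta\delta$. Now $a-a^*$ is a chord, so (C1) yields
\begin{equation}\label{for-chord}
\|P^\perp(a-a^*)\|_2\le\eta\|P(a-a^*)\|_2\le\eta(p+p^*)\le3\eta\delta .
\end{equation}
It follows that $q\le q^*+3\eta\delta$, and
\[
\|Sa-b\|_2=\sqrt{p^2+q^2}\le F(S)+\sqrt{58}\,\eta\delta\le\kappa .
\]
The child $R'$ is optimal for this flow, so $c(R')\le\|Sa-b\|_2$. Finally, $D(R',S)\le\|R'a-b\|_2+\|b-Sa\|_2\le2\kappa$. \qed
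\end{proof}

\begin{corollary}\label{cor-pack}
For $K\ge1$, a $D$-ball of radius $Ks$ contains at most $N_0^{\lceil\log K\rceil}$ members of an $s$-family.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem-refine} with $B=A$. If $\delta\ge5s$, the $s$-symmetries in a ball of radius $\delta$ are covered by $N_0$ balls of radius $2(s+8\eta\delta)\le\delta/2$. Repeat until the radius is below $5s$. Each ball then holds at most one member. \qed
\end{proof}

\begin{algorithm}
\caption{Geometric Alignment by Refinement}\label{alg-1}
\begin{algorithmic}[1]
\REQUIRE Centered patterns $A$ and $B$; $\epsilon\in(0,1]$; an admissible pair $(m,k)$.
\ENSURE The child of least cost found at any level, with its flow.
\STATE Compute $P$, $U$ and $\mathcal{N}$. Put $\delta_t=2^{1-t}\max\{\|a\|_2,\|b\|_2\}$, $\mathcal{L}_0=\{I\}$ and $t=0$.
\STATE Compute the children at scale $\delta_t$ of all members of $\mathcal{L}_t$. Stop if $\delta_t\le\Delta/(\Phi\sqrt W)$.
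\STATE Keep the children that have cost at most $\delta_t/100$ and lie within $D$-distance $2\delta_t$ of their parent. Let $\mathcal{L}_{t+1}$ be a maximal subset of them with pairwise $D$-distances larger than $\delta_t/4$. Stop if it is empty. Otherwise increase $t$ and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the-quality}
Algorithm~\ref{alg-1} returns a $(1+\epsilon)$-approximation for every instance $(A,B)$.
\end{theorem}
\begin{proof}
Let $R^*$ be optimal. Call level $t$ {\em good} if $\OPT\le\delta_t$ and some $R\in\mathcal{L}_t$ has $D(R,R^*)\le\delta_t$. Level $0$ is good. At a good level, let $R'$ be the child that Lemma~\ref{lem-refine} provides for $S=R^*$.

If $\OPT>\delta_t/200$, then $c(R')\le(1+1600\eta)\OPT\le(1+\epsilon/3)\OPT$. Squaring gives the claim.

Otherwise $\kappa\le\delta_t/100$ and $D(R',R^*)\le\delta_t/50$. If Step 2 does not stop, then $R'$ is kept. So some member of $\mathcal{L}_{t+1}$ is within $\delta_t/4+\delta_t/50\le\delta_{t+1}$ of $R^*$, and level $t+1$ is good.

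It remains to treat the case that $\kappa\le\delta_t/100$ and Step 2 stops. Both the flow of $R'$ and an optimal integral flow for $R^*$ satisfy $\|R^*a-b\|_2\le\delta_t/100$. A pair used by either flow has probability at least $1/W$, so it satisfies $\|R^*a-b\|\le\Delta/(100\Phi)$. For each $b$, at most one point of $A$ has this property. The two flows therefore coincide, and $c(R')=\OPT$. \qed
\end{proof}

\subsection{Extension I: When The Pattern Lies on a Manifold}
\label{sec-manifold}

The algorithm is useful only if $k$ is small. We now show that for an $(r,w)$-sample, $k$ is bounded independently of $n$ and $d$. Two constructions are needed, here and in Section~\ref{sec-time}.

\textbf{A net.} Let $\mathcal{X}\subset M$ be a maximal set with pairwise distances larger than $2r$. Then $|\mathcal{X}|\le1/w$, and the balls of radius $2r$ around $\mathcal{X}$ cover $M$. Call two points of $\mathcal{X}$ {\em adjacent} if they are within $4r$. This graph is connected because $M$ is. In particular, $\Delta\le4r/w$.

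\textbf{Local coordinates.} Put $h=32\sqrt\rho\,r$. The bound on $r$ gives
\begin{equation}\label{for-flat}
h^2/\tau\le\eta r/100 .
\end{equation}
For $x\in M$, let $E=[\mathbf{e}_1,\dots,\mathbf{e}_\rho]$ be an orthonormal basis of $T_x$. Let $V_0(x)=\Ball(x,r)$. For $i\ge1$, let $V_i(x)$ be the ball of radius $r$ around a point of $M$ within $r$ of $x+h\mathbf{e}_i$; such a point exists by (M2). These $\rho+1$ balls are disjoint, lie in $\Ball(x,2h)$, and have probability at least $w$ each. So $\rho<1/w$. Any points $x_i\in V_i(x)$ have pairwise distances at most $1.6h$, and the matrix $G=[x_1-x_0,\dots,x_\rho-x_0]$ satisfies
\begin{equation}\label{for-frame}
\|G-hE\|\le3\sqrt\rho\,r\le h/10 .
\end{equation}

\begin{lemma}\label{lem-adm}
Let $A$ be an $(r,w)$-sample and $\theta=\eta r\sqrt w/20$. Let $m$ be the number of $\sigma_i>\theta$, and $k$ the number of $\sigma_i>\eta\theta$. Then $(m,k)$ is admissible, and $k\le6400/(\eta^4w^3)$.
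\end{lemma}
\begin{proof}
The bound on $k$ follows from $\sum_i\sigma_i^2\le\Delta^2\le(4r/w)^2$. Put $\gamma=\eta/10$. Fix $x\in M$, let $\Pi$ project onto $T_x$, and let $c_i=\mathbb{E}[a\mid a\in V_i(x)]\in V_i(x)$. For a unit vector $v$ in the range of $P^\perp$ we have $\langle c_i,v\rangle^2\le\mathbb{E}\langle a,v\rangle^2/w\le\theta^2/w$. So, with a factor $2$ to spare,
\begin{equation}\label{for-centroid}
\|P^\perp c_i\|\le\gamma r .
\end{equation}
By (M1), (\ref{for-flat}) and convexity, we also have $\|\Pi^\perp(c_i-x)\|\le2h^2/\tau\le\gamma r$.

Form $G$ from the points $c_i$. Each column of $P^\perp\Pi G=P^\perp G-P^\perp\Pi^\perp G$ has norm at most $4\gamma r$. By (\ref{for-frame}), $\Pi G$ maps $\mathbb{R}^\rho$ onto $T_x$ with all singular values at least $0.9h$. Hence
\[
\|P^\perp u\|\le\frac{4\gamma r\sqrt\rho}{0.9h}\|u\|\le\gamma\|u\|\qquad\text{for all }u\in T_x .
\]
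Writing $x=c_0-\Pi(c_0-x)-\Pi^\perp(c_0-x)$, we also obtain $\|P^\perp x\|\le3\gamma r$.

Both bounds hold for every $x\in M$. For a chord $v$ with $\|v\|\ge r$, the second gives $\|P^\perp v\|\le6\gamma\|v\|$. For a shorter chord, the first and (M1) give $\|P^\perp v\|\le(\gamma+r/(2\tau))\|v\|\le2\gamma\|v\|$. Thus $\|P^\perp v\|\le0.6\eta\|v\|$ always, which implies $m\ge1$ and (C1). Lastly, $\sigma_{k+1}\le\eta\theta<\eta\sigma_m$. \qed
\end{proof}

\subsection{Extension II: Noisy Samples}

The points need not lie exactly on the manifold, and the manifold need not be known. The additive error is then proportional to the noise, rather than to the diameter.

\begin{theorem}\label{the-noise}
Let $A$ be obtained by moving the points of an $(r,w)$-sample $\bar A$, with $\|a-\bar a\|_2\le\xi$ and $0<\xi\le\theta$. Choose $m,k$ from the eigenvalues of $A$ as in Lemma~\ref{lem-adm}, and change the stopping test in Step 2 to $\delta_t\le1200\xi$. Then the output has cost at most $(1+\epsilon/3)\OPT+5\xi$.
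\end{theorem}
\begin{proof}
Centering both patterns does not increase $\|a-\bar a\|_2$. The noise moves each conditional mean $c_i$ of $\bar A$ by at most $\xi/\sqrt w\le\gamma r/2$. So (\ref{for-centroid}) still holds, and (C1) holds for the chords of $\bar A$. Condition (C2) holds as before, and $k=O(1)$. The bound in (\ref{for-chord}) grows by at most $3\xi$, so Lemma~\ref{lem-refine} holds with $\kappa=F(S)+8\eta\delta+3\xi$.

Consider a good level. If $\OPT\le\delta_t/200$ and $\delta_t>1200\xi$, then $\kappa\le\delta_t/100$, and the next level is good. Otherwise $8\eta\delta_t\le\epsilon\OPT/3+2\xi$, and the child from the lemma has the claimed cost. \qed
\end{proof}

\section{The Time Complexity}
\label{sec-time}

We go through the steps of Algorithm~\ref{alg-1}, and then bound the lengths of the lists.

\textbf{Step 1.} The two eigendecompositions take $O(nd^2+d^3)$ time.

\textbf{Step 2.} Level $t$ uses $O(|\mathcal{L}_t|)$ rounds. If $\mathcal{L}_1\ne\emptyset$, then $\|b\|_2\le\|a\|_2+\delta_0/100$, so $\delta_0\le3\Delta$. There are therefore $O(\log(W\Phi))$ levels. For any $R_0\in\mathcal{L}_{t+1}$, the maps $R_0^{-1}R$ with $R\in\mathcal{L}_{t+1}$ are $s$-symmetries for $s=\delta_t/50$, and their pairwise distances exceed $12.5s$. Thus
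\begin{equation}\label{for-list}
|\mathcal{L}_{t+1}|\le\Sym(s),\qquad\text{where } s=\delta_t/50\ge\Delta/(50\Phi\sqrt W).
\end{equation}

\textbf{Step 3.} For each member of $\mathcal{L}_t$ we store its {\em neighbors}, the members within distance $8\delta_t$, as in a net-tree~\cite{HM}. It has $O(1)$ neighbors by Corollary~\ref{cor-pack}. Two kept children within $8\delta_{t+1}=4\delta_t$ of each other have neighboring parents. So $O(1)$ distance computations per child suffice to select $\mathcal{L}_{t+1}$ greedily and to find its neighbor lists. This is dominated by Step 2.

\medskip
\textbf{Counting approximate symmetries.} Let $A$ be an $(r,w)$-sample. We show that an approximate symmetry is determined by the images of $\rho+1$ points, and then count the possible images. A {\em frame} is a tuple $(x_0,\dots,x_\rho)$ in $M$, of diameter at most $2h$, whose matrix $G$ has all singular values at least $h/2$. By (\ref{for-frame}), any points $x_i\in A\cap V_i(x)$ form a frame.

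\begin{lemma}\label{lem-tri}
If $(x_0,\dots,x_\rho)$ is a frame and $y,y'\in M\cap\Ball(x_0,10h)$, then $\|y-y'\|\le\frac4h\|G^T(y-y')\|$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto $T_y$, and put $v=y'-y$. By (M1) and (\ref{for-flat}), $\|\Pi^\perp v\|\le\|v\|/10$, and the columns of $\Pi^\perp G$ have norm at most $144h^2/\tau\le r$. So $\|\Pi^\perp G\|\le h/32$, and $\Pi G$ maps $\mathbb{R}^\rho$ onto $T_y$ with all singular values at least $15h/32$. Hence $\|G^Tv\|\ge\frac{15h}{32}\|\Pi v\|-\frac h{32}\|\Pi^\perp v\|\ge\frac h4\|v\|$. \qed
\end{proof}

In particular, $A$ is a union of at most $1/w$ sets that embed in $\mathbb{R}^\rho$ with constant distortion. So its doubling dimension is $O(1)$.

\begin{lemma}\label{lem-pin}
Let $x\in\mathcal{X}$ and $x_i\in A\cap V_i(x)$ for $0\le i\le\rho$. If an $s$-symmetry $S$ moves each $x_i$ by at most $t$, then $D(I,S)=O(s+t)$.
\end{lemma}
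\begin{proof}
We claim that every point $a\in A\cap\Ball(x_0,5h)$ satisfies
\begin{equation}\label{for-local}
\|Sa-a\|=O(t+e_S(a)).
\end{equation}
If $t+e_S(a)>h$, this follows from $\|Sa-a\|\le10h+t$. Otherwise, the point $y\in A$ nearest to $Sa$ lies in $\Ball(x_0,6h)$. Put $v_i=x_i-x_0$. Since $S$ is orthogonal,
\[
\langle Sa-a,v_i\rangle=\langle S(a-x_0),\,v_i-Sv_i\rangle+\langle Sx_0-x_0,\,v_i\rangle ,
\]
which is at most $12ht$ in absolute value. So $|\langle y-a,v_i\rangle|\le12ht+2he_S(a)$, and Lemma~\ref{lem-tri} gives (\ref{for-local}).

For every other $x'\in\mathcal{X}$, choose a frame by taking from each $V_i(x')$ a point of $A$ with $e_S\le s/\sqrt w$. The frame of a net point lies within $5h$ of the first point of the frame of any adjacent net point. Apply (\ref{for-local}) repeatedly along paths of length at most $1/w$. This shows that $S$ moves every chosen point by $O(s+t)$. Every $a\in A$ is within $3r$ of the first point of some frame, so one more application gives $\|Sa-a\|=O(s+t+e_S(a))$. Now take the norm $\|\cdot\|_2$. \qed
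\end{proof}

There are $n^{\rho+1}$ ways to choose the images of a frame. The next lemma halves the exponent. The reason is that, when a simplex moves rigidly, both ends of an edge move along that edge by the same amount, to first order. Each degree of freedom is therefore seen by two vertices. For tuples we write $|y-z|=\max_i\|y_i-z_i\|$.

\begin{lemma}\label{lem-count}
Let $p$ and $K$ be constants, and let $0<\delta\le1/2$. Let $X$ be a Euclidean set of at most $n$ points whose diameter and doubling dimension are at most $K$. Suppose $\mathcal{Y}\subset X^p$ satisfies the following for all $y,y',z\in\mathcal{Y}$ and all $i$.
\begin{itemize}
\item[(a)] $\big|\,\|y_i-y_j\|^2-\|z_i-z_j\|^2\big|\le K\delta$ for all $j$.
\item[(b)] If $|y-z|,|y'-z|\le t\le1$, then $\|y_i-y_i'\|\le K\big(\max_j|\langle y_i-y_i',z_i-z_j\rangle|+t^2+\delta\big)$.
\end{itemize}
Then $\mathcal{Y}$ can be split into $n^{p/2}(\log(2/\delta))^{O(1)}$ classes of diameter at most $2\delta$.
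\end{lemma}
\begin{proof}
Let $Y$ be uniform on a maximal subset of $\mathcal{Y}$ with pairwise distances larger than $\delta$. It suffices to bound its entropy $H(Y)$. Put $t_l=\max\{2^{-2^l},\delta/2\}$, and let $L\le1+\log\log(2/\delta)$ be the first index with $t_L=\delta/2$. For each $l$, fix a maximal $t_l$-separated subset of $X$. Let $Y_i^l$ be its point nearest to $Y_i$, with ties broken in a fixed way, and let $Y^l=(Y_1^l,\dots,Y_p^l)$. Then $H(Y^0)=O(1)$, and $Y^L$ determines $Y$.

Fix $l<L$, and condition on values of $Y^0,\dots,Y^l$. Let $z$ be one possible value of $Y$, so that $|Y-z|\le2t_l\le1$. Put $f_{ij}=\langle Y_i-z_i,z_i-z_j\rangle$. Then
\[
\|Y_i-Y_j\|^2-\|z_i-z_j\|^2=2(f_{ij}+f_{ji})+\|(Y_i-z_i)-(Y_j-z_j)\|^2 .
\]
Since $t_l^2\le t_{l+1}$ and $\delta\le2t_{l+1}$, condition (a) gives $f_{ij}+f_{ji}=O(t_{l+1})$. For each pair $e=\{i,j\}$ with $i<j$, put $\hat f_e=\lfloor f_{ij}/t_{l+1}\rfloor$.

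The point $Y_i^{l+1}$ determines each $f_{ij}$, and hence each $f_{ji}$, up to $O(t_{l+1})$. So it leaves $O(1)$ possibilities for $(\hat f_e)_{e\ni i}$. Conversely, $\hat f$ determines all the $f_{ij}$ up to $O(t_{l+1})$. By (b) it determines $Y$ up to $O(t_{l+1})$, and by the doubling property it leaves $O(1)$ possibilities for $Y^{l+1}$. Every pair $e$ contains two indices, so Shearer's inequality~\cite{CGFS} states that $2H(\hat f)\le\sum_iH((\hat f_e)_{e\ni i})$. Under our conditioning, therefore,
\[
H(Y^{l+1})\le H(\hat f)+O(1)\le\tfrac12\sum_iH(Y_i^{l+1})+O(1).
\]
Average over the conditioning. As dropping conditions cannot decrease entropy,
\[
H(Y^{l+1}\mid Y^0,\dots,Y^l)\le\tfrac12\sum_iH(Y_i^{l+1}\mid Y_i^0,\dots,Y_i^l)+O(1).
\]
Sum over $l$ and use the chain rule on both sides. This gives $H(Y)\le\frac12\sum_iH(Y_i)+O(L+1)\le\frac p2\log n+O(L+1)$. \qed
\end{proof}

\begin{theorem}\label{the-sym}
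Let $s>0$.
\begin{itemize}
\item[(i)] If $(m,k)$ is admissible for $A$, then $\Sym(s)\le n^{k/2}(\log(4+\Delta/s))^{O(1)}$.
\item[(ii)] If $A$ is an $(r,w)$-sample, then $\Sym(s)\le n^{(\rho+1)/2}(\log(4+\Delta/s))^{O(1)}$.
\item[(iii)] If $A$ is a $\beta$-stiff $(r,w)$-sample, then $\Sym(s)=O(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) is proved in the appendix. For the others, use the pair of Lemma~\ref{lem-adm} and fix an $s$-family $\mathcal{Q}$.

(ii) Put $s'=s\sqrt{2/w}$. If $s'>r$, then $\Delta=O(s)$, and Corollary~\ref{cor-pack} gives $|\mathcal{Q}|=O(1)$. So let $s'\le r$. Fix $x\in\mathcal{X}$, and draw each $x_i$ from $A$ conditioned on $V_i(x)$. The balls are disjoint, so $\mathbb{E}\sum_ie_Q(x_i)^2\le s^2/w$ for each $Q\in\mathcal{Q}$. By Markov's inequality we can fix the $x_i$ so that at least half of $\mathcal{Q}$ satisfies $e_Q(x_i)\le s'$ for all $i$. Discard the other members.

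Let $y_i(Q)\in A$ be nearest to $Qx_i$. It is within $s'\le r$ of $Qx_i$, so by (\ref{for-frame}) the tuple $y(Q)$ is a frame. Take $h$ as the unit of length, and apply Lemma~\ref{lem-count} to these tuples with $X=A$, $p=\rho+1$ and $\delta=s'/h$. Condition (a) holds because all tuples are within $s'$ of congruent copies of one frame. Condition (b) follows from Lemma~\ref{lem-tri} for the frame $z$, since $z_j-z_0=(z_i-z_0)-(z_i-z_j)$.

If $y(Q)$ and $y(Q')$ are in the same class, then the $2s$-symmetry $Q^{-1}Q'$ moves each $x_i$ by at most $4s'$. Lemma~\ref{lem-pin} gives $D(Q,Q')=O(s)$. By Corollary~\ref{cor-pack}, each class accounts for $O(1)$ members.

(iii) Scale so that $\Delta=1$. Then $\tau\ge r\ge w/4$ and $\sigma_m>\theta=\Omega(1)$. Let $S$ be a $2s$-symmetry, and put $t=D(I,S)$ and $g(a)=Sa-a$. We have $\|P(S-I)\|=\|(S-I)P\|\le t/\sigma_m$. So (\ref{for-lift}) gives $\|g(a)\|=O(e_S(a)+t)$. As $e_S(a)\le2$, it follows that $\|g(a)\|^2=O(e_S(a)+t^2)$.

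Let $u(a)$ be the projection of $g(a)$ onto $T_a$. Applying (M1) to $a$ and the point of $A$ nearest to $Sa$ gives $\|g(a)-u(a)\|=O(e_S(a)+t^2)$. Since $S$ preserves distances,
\[
2\langle g(a)-g(a'),\,a-a'\rangle=-\|g(a)-g(a')\|^2 .
\]
These estimates show that $\|\langle u(a)-u(a'),a-a'\rangle\|_2=O(s+t^2)$. By stiffness, $\|u(a)\|_2=O(s+t^2)$. Thus $t=\|g(a)\|_2\le C(s+t^2)$ for a constant $C$. Taking $S=Q^{-1}Q'$, we conclude that two members of $\mathcal{Q}$ within distance $1/(2C)$ are within distance $2Cs$.

Put $s_0=1/(20C)$. If $s>s_0$, Corollary~\ref{cor-pack} bounds $|\mathcal{Q}|$ directly. Otherwise take a maximal subset of $\mathcal{Q}$ with pairwise distances larger than $10s_0$. It is an $s_0$-family, so it has $O(1)$ members. The balls of radius $2Cs$ around them cover $\mathcal{Q}$, and each ball contains $O(1)$ members of $\mathcal{Q}$. \qed
\end{proof}

\begin{remark}\label{rem-stiff}
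\textbf{(1)} The exponent in (ii) is the best possible. Split the unit sphere of $\mathbb{R}^{\rho+1}$ into $n$ cells of equal area and diameter $O(n^{-1/\rho})$, and take one point per cell. Every orthogonal map is an $s$-symmetry for some $s=O(n^{-1/\rho})$. So $\Sym(s)=\Omega(s^{-\rho(\rho+1)/2})=\Omega(n^{(\rho+1)/2})$. The same example shows that (i) is sharp.

\textbf{(2)} Fix a manifold $M$ with only finitely many self-maps that preserve Euclidean distances, and a distribution with support $M$. Then, almost surely, all sufficiently large independent samples are $\beta$-stiff for one $\beta>0$. Otherwise, along a subsequence of samples, there are tangent fields with $\|u(a)\|_2=1$ for which $f=\langle u(a)-u(a'),a-a'\rangle$ has $\|f\|_2\to0$. Work in the affine hull of $M$, where $\Sigma$ tends to an invertible matrix. Expanding $f$ shows that $\Sigma u(a)+\mathbb{E}_{a'}[f\,a']$ is an affine function of $a$ with bounded coefficients. So a further subsequence approaches a nonzero affine field that is tangent to $M$ and has $f\equiv0$. Its flow preserves $M$ and all distances in $M$, a contradiction.
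\end{remark}

\begin{theorem}\label{the-time}
Let $B$ be any pattern with the same total weight as $A$, and let $\Gamma=n^{1+o(1)}+nd^2+d^3$. Algorithm~\ref{alg-1} computes a $(1+\epsilon)$-approximation within the following bounds, whose constants do not depend on $n$, $d$ or $B$.
\begin{itemize}
\item[(i)] With any admissible pair $(m,k)$, the time is $\tilde O(n^{k/2}\,\Gamma)$. In particular, for every fixed $d$, all instances are solved in $\tilde O(n^{d/2+1+o(1)})$ time by taking $k\le d$.
\item[(ii)] For an $(r,w)$-sample of a $\rho$-dimensional manifold, with the pair of Lemma~\ref{lem-adm}, the time is $\tilde O(n^{(\rho+1)/2}\,\Gamma)$.
\item[(iii)] If the sample is also $\beta$-stiff, there are $O(\log(W\Phi))$ rounds and the time is $\tilde O(\Gamma)$.
\end{itemize}
The time bounds in (ii) and (iii) also hold for the algorithm of Theorem~\ref{the-noise}, with the assumptions placed on $\bar A$ and with $\Phi$ replaced by $2+\Delta/\xi$.
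\end{theorem}
\begin{proof}
Combine Theorem~\ref{the-quality}, Proposition~\ref{pro-round}, (\ref{for-list}) and Theorem~\ref{the-sym}. In the noisy case, $s=\delta_t/50>24\xi$ whenever $\mathcal{L}_{t+1}$ is built. Replacing $A$ by $\bar A$ changes $D$ and $\mathcal{W}_2(QA,A)$ by at most $2\xi<s/12$. So $R_0^{-1}\mathcal{L}_{t+1}$ is a $(13s/12)$-family of $\bar A$, and the same bounds apply to the lists and to the neighbors. \qed
\end{proof}

\section{Hardness Results}
\label{sec-hard}

The additive guarantee of~\cite{DLY} covers all patterns of low doubling dimension, and also the fractional Wasserstein distance. We show that a multiplicative guarantee is impossible in either setting unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Low Doubling Dimension}

The nearest codeword problem asks for the Hamming distance $\nu$ from a word $z\in\mathbb{F}_2^N$ to a given linear code. It is NP-hard to approximate within any constant~\cite{ABSS}. By a recent preprint of Song, it is NP-hard within $N^{1-\delta}$ for every fixed $\delta>0$; see~\cite[Theorem 1.1]{Gao}.

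\begin{theorem}\label{the-doubling}
From a nearest codeword instance one can construct, in polynomial time, a number $\zeta>0$ and two unit-weight patterns with $n=O(N^2)$ points, such that
\[
\tfrac49\zeta^2\nu\le n\cdot\OPT^2\le4\zeta^2\nu .
\]
Both patterns have doubling dimension bounded by an absolute constant. Hence aligning such patterns is NP-hard within any constant factor and, by Song's theorem, within $n^c$ for every $c<1/2$.
\end{theorem}
\begin{proof}
Split the parity checks by using auxiliary variables. This gives $O(N^2)$ homogeneous equations, each in at most three variables, whose solutions restricted to the first $N$ variables are exactly the codewords. Take an orthonormal vector $\mathbf{e}_i$ for each variable, and one more, $\mathbf{e}_0$. The gadget of variable $i$ is $\{\mathbf{e}_i,-\mathbf{e}_i\}$. The gadget of an equation on the variable set $J$ is $\{\sum_{i\in J}(-1)^{x_i}\mathbf{e}_i:\sum_{i\in J}x_i=0\}$. Number the gadgets $1,\dots,g$, and translate the $j$-th by $10j\mathbf{e}_0$. Put $L=100g$. Let $X$ consist of the gadgets and the points $0$, $-L\mathbf{e}_0$ and $-3L\mathbf{e}_0$.

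For a solution $x$, the linear map $R_x$ that fixes $\mathbf{e}_0$ and sends $\mathbf{e}_i$ to $(-1)^{x_i}\mathbf{e}_i$ permutes $X$. There is no other distance-preserving permutation. Indeed, $-L\mathbf{e}_0$ and $-3L\mathbf{e}_0$ are identified by the distances to their nearest neighbors. So such a permutation extends to an isometry that fixes the $\mathbf{e}_0$-axis pointwise, and it maps each gadget to itself.

Put $\zeta=1/(100LN)$. Obtain $A$ and $B$ from $X$ by replacing $0$ with $a_0=\zeta\sum_{i=1}^N\mathbf{e}_i$ and $b_0=\zeta\sum_{i=1}^N(-1)^{z_i}\mathbf{e}_i$, respectively. All points are within $\sqrt3$ of the axis, and each unit interval of the axis receives at most four of their projections. The doubling dimension is therefore bounded by an absolute constant. Let $\omega=\sqrt n\,\OPT$. The map $R_x$ of a nearest codeword shows that $\omega\le2\zeta\sqrt\nu$.

Conversely, take an optimal transformation $\mathcal{T}$ and an optimal bijection. The bijection induces a permutation $\varphi$ of $X$ with $\|\mathcal{T}(p)-\varphi(p)\|\le4\zeta\sqrt N$ for all $p$. The diameter of $X$ is at most $4L$, so $\varphi$ changes squared distances by at most $64L\zeta\sqrt N<1$. These are integers, so $\varphi=R_x$ for a solution $x$. In particular $a_0$ is matched to $b_0$. If $p_i^\pm$ are the two points of the gadget of variable $i$, then
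\[
a_0=\tfrac32(-L\mathbf{e}_0)-\tfrac12(-3L\mathbf{e}_0)+\tfrac\zeta2\sum_{i=1}^N(p_i^+-p_i^-).
\]
This is an affine combination whose coefficient vector has norm at most $2$. The map $\mathcal{T}-R_x$ is affine, so Cauchy--Schwarz gives $\|\mathcal{T}(a_0)-R_xa_0\|\le2\omega$. Therefore $2\zeta\sqrt\nu\le\|R_xa_0-b_0\|\le3\omega$. \qed
\end{proof}

\subsection{Fractional Wasserstein Distance}

In the fractional version, only a given fraction $\lambda$ of the weight has to be matched. Finding congruent subsets is known to be NP-hard in unbounded dimension~\cite{Aku}. The difficulty persists on a curve.

\begin{proposition}
For every $\epsilon$ there are $r,w>0$ for which it is NP-hard to decide whether the optimal fractional alignment has cost zero, even if $\lambda\ge0.99$ and both patterns are $(r,w)$-samples of smooth closed curves.
\end{proposition}
\begin{proof}
We reduce from the question whether an $n$-vertex graph has an independent set of size $q$. By adding isolated vertices, assume that $n$ is large and $\lambda=q/n\ge0.99$. Split the unit circle into $n$ equal arcs. Choose a rational point $p_i$, at angle $\phi_i$, in the middle third of the $i$-th arc, so that all pairwise distances are distinct. Each choice must avoid only $O(n^3)$ points, so polynomial denominators suffice. Let $u_i$ be the $0/1$ edge incidence vector of vertex $i$, and $v_i$ its signed incidence vector for some orientation. Put $a_i=(p_i,\zeta u_i)$ and $b_i=(p_i,\zeta v_i)$, with unit weights.

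For a small enough inverse polynomial $\zeta$ and $i\ne j$, we have $\|a_i-a_j\|=\|b_{i'}-b_{j'}\|$ if and only if $\{i,j\}=\{i',j'\}$ and $ij$ is not an edge. Optimal flows can be taken integral. So the cost is zero exactly when there is an independent set of size $q$.

Fix a smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. The pattern $A$ lies on the closed curve $\gamma(\phi)=\big(\cos\phi,\sin\phi,\zeta\sum_i\psi(n(\phi-\phi_i))u_i\big)$, and similarly for $B$. For small $\zeta$ we have $\|\gamma''\|\le2$. Also $\|\gamma(\phi)-\gamma(\phi')\|\ge\frac2\pi|\phi-\phi'|$ when $|\phi-\phi'|\le\pi$. So (M1) holds with $\tau=1/5$, and we may take $r=10^{-9}\epsilon/5$ and $w=r/10$. \qed
\end{proof}

\section{Conclusion}

For Wasserstein alignment, the dimension of a manifold can take the place of the ambient dimension, with a purely multiplicative error. Two properties of one pattern determine the running time: how many principal directions capture its chords, and how many approximate symmetries it has. Low doubling dimension alone is not enough. Our count of approximate symmetries is sharp, but we have not proved that the exponent $(\rho+1)/2$ is necessary for every algorithm. It also remains open to bring the constants down to a practical size, and to treat unsquared ground distances.

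\appendix
\section{Proof of Theorem~\ref{the-sym}(i)}

The eigenvalues may have very different sizes. We group them into blocks of comparable size and apply Lemma~\ref{lem-count} to each block. We work in the eigenbasis and fix an $s$-family $\mathcal{Q}$.

\textbf{Blocks.} Call $i\le k$ a {\em cut} if $\sigma_{i+1}\le(1-\frac1{2k})\sigma_i$. Since $(1-\frac1{2k})^k\ge\frac12$, condition (C2) gives a cut $k'\in[m,k]$. The cuts split $\{1,\dots,k'\}$ into intervals, called {\em blocks}. For a block $J$, let $P_J$ be the coordinate projection, $\sigma_J=\max_{i\in J}\sigma_i$ and $\delta_J=s/\sigma_J$. Then $\sigma_i\ge\sigma_J/2$ for $i\in J$. Also $|\sigma_i-\sigma_j|\ge\max\{\sigma_i,\sigma_j\}/(2k)$ for $i\in J$ and $j\notin J$.

The Araki--Yamagami inequality~\cite{AY} states that $\|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_F\le\sqrt2\|X-Y\|_F$. For $Q\in\mathcal{Q}$, apply it to the weighted data matrices of an optimal flow between $QA$ and $A$. This gives
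\[
\sum_{i,j}Q_{ij}^2(\sigma_i-\sigma_j)^2=\|Q\Sigma^{1/2}Q^T-\Sigma^{1/2}\|_F^2\le2s^2 .
\]
Consequently,
\begin{equation}\label{for-off}
\|P_JQ(I-P_J)a\|_2=O(s),\qquad\|(I-P_J)QP_J\|=O(\delta_J).
\end{equation}
Put $Q_J=P_JQP_J$. By (\ref{for-off}), $\|Q_J^TQ_J-P_J\|=O(\delta_J^2)$ and $\|\dist(Q_Ja,P_JA)\|_2=O(s)$.

\textbf{A basis for each block.} Let $p=|J|$. Draw $x_1,\dots,x_p\in A$ independently, with probability proportional to the weight times $\|P_Jx\|^2$, and put $v_i=P_Jx_i/\|P_Jx_i\|$. On the range of $P_J$ we have $\mathbb{E}\,v_1v_1^T\succeq I/(4p)$. Hence
\[
\mathbb{E}\det[v_1,\dots,v_p]^2=p!\,\det\mathbb{E}\,v_1v_1^T\ge p!\,(4p)^{-p}.
\]
The determinant is at most $1$ in absolute value. So, with probability $\Omega(1)$, the least singular value of $[v_1,\dots,v_p]$ is $\Omega(1)$. Condition on this event. Let $X_J$ be the union of the $p$ rescaled sets $P_JA/\|P_Jx_i\|$. The sampling probabilities cancel the rescaling, so $\mathbb{E}\,\dist(Q_Jv_i,X_J)^2=O(\delta_J^2)$, even after conditioning. By Markov's inequality we can fix the choices in all blocks so that at least half of $\mathcal{Q}$ satisfies $\dist(Q_Jv_i,X_J)=O(\delta_J)$ for all $J$ and $i$. Discard the other members.

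\textbf{Counting.} Call $J$ {\em active} if $\delta_J$ is below a sufficiently small constant. For such a block, let $y_i(Q)\in X_J$ be nearest to $Q_Jv_i$. The Gram matrix of $y(Q)$ is that of $(v_i)$ up to $O(\delta_J)$. So these points have norm at most $2$, each tuple is a basis with least singular value $\Omega(1)$, and condition (a) of Lemma~\ref{lem-count} holds with $\delta=\delta_J$. If $|y-z|\le t$, then
\[
2\langle y_i-z_i,z_i\rangle=\|y_i\|^2-\|z_i\|^2-\|y_i-z_i\|^2=O(\delta_J+t^2).
\]
If also $|y'-z|\le t$, it follows that $|\langle y_i-y_i',z_j\rangle|\le|\langle y_i-y_i',z_i-z_j\rangle|+O(\delta_J+t^2)$ for all $j$. This gives (b). Apply the lemma to $X_J\cap\Ball(0,2)$, a $p$-dimensional set of at most $pn$ points. Intersecting the partitions of all active blocks splits $\mathcal{Q}$ into $n^{k'/2}(\log(4+\Delta/s))^{O(1)}$ classes.

Two members $Q,Q'$ of one class satisfy $\|Q_J-Q_J'\|=O(\delta_J)$ for every active block. The same holds trivially for the other blocks. With (\ref{for-off}), we get $\|P_J(Q-Q')a\|_2=O(s)$ for all $J$. As $m\le k'$, this gives $\|P(Q-Q')a\|_2=O(s)$, and (\ref{for-lift}) gives $D(Q,Q')=O(s)$. By Corollary~\ref{cor-pack}, each class has $O(1)$ members. Since $k'\le k$, part (i) follows. \qed

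\end{document}
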